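# Alive Sets by a Dimension Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2026) separates First Passage Attention (FPA) from softmax attention on a family of sequences with $r$ keys. The main theorem states that a head with positional biases or token-level forget gates needs dimension at least $r-2$ to rank the alive keys above the dead ones. Its proof discards the last key, which is always alive, and derives a contradiction from an affine dependence among the others, in two cases that depend on the bias. We keep the last key and obtain a direct proof without cases. The logits lie in a linear space of dimension at most $d+2$ that contains every sign pattern, so this space is all of $\mathbb R^r$. The same count gives the sharp bound $d+m\ge r-1$ for input-dependent biases of rank $m$. We also shorten the proof of the companion bound on precision, where comparing one ratio of weights with $\tfrac12$ replaces a lemma on logit gaps.

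| Sequence | Alive keys | Signs of the shifted logits | Signs after negation |
|---|---|---|---|
| ⟨s⟩ `K UD K UD K ?` | 1, 2, 3 | $+\,+\,+$ | $-\,-\,-$ |
| ⟨s⟩ `K UD K DU K ?` | 1, 3 | $+\,-\,+$ | $-\,+\,-$ |
| ⟨s⟩ `K DU K UD K ?` | 2, 3 | $-\,+\,+$ | $+\,-\,-$ |
| ⟨s⟩ `K DU K DU K ?` | 3 | $-\,-\,+$ | $+\,+\,-$ |

**Figure 1: Four sequences give eight sign patterns.** For $r=3$, a linear space that contains the logit vectors and the constant vectors meets every open orthant, and is therefore $\mathbb R^3$.

## 1 Introduction

An attention head scores each earlier token by a dot product, often with an added bias that depends on distance (Press et al., 2022) or on forget gates (Lin et al., 2025). Some inputs require a later token to remove one key and spare the older ones. Liu (2026) introduced First Passage Attention for this purpose and measured the difficulty of the task on the ladder family, in which later tokens decide independently the fate of each of $r$ keys except the last. One FPA head of dimension one solves the task. By the main theorem of that paper, a first-layer head with a positional bias or token-level gates needs dimension $r-2$.

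The only earlier proof that we know is Liu's, which follows the classical bound on the Vapnik–Chervonenkis (VC) dimension of an affine family of functions. It treats two features of the problem as nuisances. The last key is never dead, so the proof drops it. The bias is fixed, so the logits form an affine family, and the proof must choose an impossible alive set according to the sign of a constant that the bias contributes.

We observe that **these two features cancel**. Giving the bias an arbitrary real coefficient costs one dimension and makes the family linear. A linear family is closed under negation, and negation supplies exactly the sign patterns in which the last key is dead (Figure 1). All $r$ keys now count, which recovers the lost dimension.

We prove the theorem in this way at full strength, with the same constant and with path terms of either sign. The only outside fact used is that a proper subspace of $\mathbb R^r$ has a non-zero orthogonal vector. The closing orthogonality step is classical (Section 4), and our contribution is the reduction to it. We also prove the other two parts of Liu's separation, so that the whole of it can be checked here.

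## 2 First Passage Attention

This section recalls the definitions that we need, all of which are due to Liu (2026).

**Heads.** A causal head assigns real logits $\ell_{ts}$ to the positions $s\le t$ and gives them the weights $w_{ts}=e^{\ell_{ts}}/\sum_{u\le t}e^{\ell_{tu}}$. In the stack form of FPA each token carries an increment, the walk $W$ is the running sum of the increments, and the head adds to its dot product the bias

$$b_{ts}=\beta\min\Bigl(0,\ \min_{s<u\le t}W_u-W_s\Bigr),\qquad b_{tt}=0,$$

of strength $\beta>0$. A key is *alive* when this bias is zero and *dead* when it is negative.

**The ladder family.** Let $r\ge3$. The family $\mathcal F_r$ contains, for each pattern $P\in\{0,1\}^{r-1}$, the sequence

$$x^P=\langle\mathrm s\rangle,\ \mathtt K,\ \pi_1,\ \mathtt K,\ \dots,\ \mathtt K,\ \pi_{r-1},\ \mathtt K,\ \mathtt ?,$$

where $\pi_j=\mathtt{U\,D}$ for $P_j=1$ and $\pi_j=\mathtt{D\,U}$ for $P_j=0$. The increments are $1$ for $\mathtt K$, $\tfrac12$ for $\mathtt U$, $-\tfrac12$ for $\mathtt D$ and $0$ otherwise. Key $j$ is the $j$th token $\mathtt K$. At the final query $\mathtt ?$ the set of alive keys is

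$$A^P=\{j<r:P_j=1\}\cup\{r\}$$

(Appendix A.1). The alive sets are thus the subsets of $\{1,\dots,r\}$ that contain $r$.

**Definition 2.1 (Ordering and realising).** A head *orders* $\mathcal F_r$ if, at the final query of each $x^P$, each alive key has a larger weight than each dead key. It *realises* $\mathcal F_r$ with tolerance $\varepsilon$ if, at that query, each alive key has weight at least $(1-\varepsilon)/|A^P|$ and the dead keys together have weight at most $\varepsilon$.

## 3 Theory

We state the separation with Liu's numbering and then an extension that the new proof gives. Appendix A contains the proofs.

### 3.1 Alive sets and sign patterns

**Theorem 3.1 (Positional biases; Liu, 2026).** *Consider a head with the logits*

$$\ell_{ts}=\langle q_t,k_s\rangle+\rho(t,s)+\sum_{s<u\le t}\lambda(x_u)+c_t .$$

*Assume that $k_s\in\mathbb R^d$ is determined by the position $s$ and its token, that $\rho$ is a fixed real function of two positions, and that $\lambda$ is a fixed real function of a token, possibly zero. The query $q_t$ and the offset $c_t$ are arbitrary functions of the prefix up to $t$. If the head orders $\mathcal F_r$, then $d\ge r-2$.*

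The proof in Appendix A.2 reads the bound as $r\le d+1+1$. The query supplies $d$ directions in the space of logit vectors, the bias supplies one and the offset supplies one, and together they must span $\mathbb R^r$.

Both proofs begin by subtracting a threshold from the logits. Liu's then assumes that $d$ is too small, takes an affine dependence among $r-1$ keys, splits its coefficients by sign, evaluates it on the bias and treats the two signs of the result separately. Ours negates the shifted logits and notes that no non-zero vector is orthogonal to a vector with the same signs. It never evaluates the bias. Our two changes help only together, since a free coefficient on the bias without the last key would give just $d\ge r-3$.

In deeper layers a key can depend on its prefix, and the bound then concerns the number of bits in the query.

**Theorem 3.2 (Keys fixed when written; Liu, 2026).** *Consider a head as in Theorem 3.1, except that $k_s$ may be any function of the prefix up to $s$. Assume that each coordinate of the query lies in a set of at most $2^p$ values that is independent of the input. If the head realises $\mathcal F_r$ with tolerance $0<\varepsilon\le1/(2r+1)$, then $dp\ge r-2$.*

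Liu states this for $\lambda=0$ and $\varepsilon\le1/(2r+2)$. We keep Liu's plan, which is to show that the query determines the pattern when key 1 is alive. The original proof derives two logarithmic bounds on differences of logits and compares them through a quadratic inequality. We use instead that a key is alive exactly when it has more than half the weight of key 1.

**Proposition 3.3 (One FPA head; Liu, 2026).** *Let $0<\varepsilon<1$, $\beta\ge2\log(2(r-1)/\varepsilon)$ and $M\ge\log(4r/\varepsilon)$. Take the stack form with $d=1$, the constant query $-M$, and $k_s$ equal to $0$ at the token $\mathtt K$ and to $1$ elsewhere. This head realises $\mathcal F_r$ with tolerance $\varepsilon$, and its walk has at most $2r+1$ values.*

We include Liu's calculation for completeness and claim no simplification of it.

### 3.2 Biases that read the input

The proof of Theorem 3.1 uses the bias only through the dimension that it adds, so the bias need not be fixed.

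**Proposition 3.4 (Dimension plus rank).** *Let the logit of key $j$ at the final query of $x^P$ be $\langle q^P,k_j\rangle+b^P_j+c^P$, where $k_j\in\mathbb R^d$ is independent of $P$. Let $m$ be the dimension of the span of the vectors $b^P\in\mathbb R^r$. If the head orders $\mathcal F_r$, then $d+m\ge r-1$. Every pair $d,m\ge0$ with $d+m=r-1$ is attained.*

A head without an additive bias has $m=0$ and needs $d\ge r-1$, one more than Theorem 3.1 gives. A head that multiplies a fixed bias by an input-dependent scalar of either sign still needs $d\ge r-2$. The bias of FPA lies at the other end, since it has $m=r-1$ and orders the family with $d=0$.

## 4 Related Work

**Path-dependent biases.** The path term of Theorem 3.1 covers the Forgetting Transformer (Lin et al., 2025) when its gates read only the token. FPA, the ladder family, the separation of Section 3.1 and the observation that the path term is the same on every sequence of the family are due to Liu (2026).

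**Sign patterns.** The bound on the sign patterns of a linear family of functions is classical (Cover, 1965; Dudley, 1978), and so is its proof by an orthogonal vector, which we use. Wenocur and Dudley (1981) treat a fixed function plus a linear family. Liu's proof is an instance of that affine version and uses the partition of an affine dependence that goes back to Radon (1921). Treating a bias or a threshold as one more coordinate is also a standard device.

**Antipodal shattering.** The closest general statement to our argument is Claim 15 of Alon, Moran and Yehudayoff (2016). It says that a set of columns of a sign matrix is linearly independent in every real matrix with those signs exactly when each sign pattern on these columns, or its negative, occurs in a row. They call such columns antipodally shattered, and signs that force independence were studied earlier under the name of L-matrices (Klee, Ladner and Manber, 1984). Bangachev et al. (2026) apply the notion to the dimension of retrieval models. In this language, Liu uses that the ladder family shatters $r-1$ keys, whereas we use that it antipodally shatters all $r$. Our proofs invoke none of these results.

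## 5 Limitations and Conclusion

**Limitations.** Liu's proof was already short, and ours ends in the same kind of linear algebra, so the gain lies in the steps that it removes. Some step of that strength is unavoidable, because Theorem 3.1 implies the classical upper bound on the VC dimension of half-spaces (Appendix A.2). Like the original results, ours concern the weights of a single head. We do not revisit Liu's results on durations and shared masks, or the experiments.

**Conclusion.** The key that is always alive pays for the dimension that the bias adds. With this observation the lower bound for positional biases and token-level forget gates becomes a count of the dimension of one linear space, and the count extends sharply to biases of any rank.

**Use of large language models.** A large language model wrote this paper. The proofs have not been formally verified.

## A Proofs

All quantities refer to the final query. We write $q^P$ and $c^P$ for the query and the offset on $x^P$, and $k_j$, $\ell^P_j$ and $w^P_j$ for the vector, the logit and the weight of key $j$. Since $w^P_i/w^P_j=e^{\ell^P_i-\ell^P_j}$, weights and logits are in the same order.

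### A.1 The ladder family

We verify two properties of the family, both noted by Liu (2026).

1. *Alive sets.* The walk equals $j$ at key $j$. For $j<r$, the block $\pi_j$ takes it to $j+\tfrac12$ if $P_j=1$ and to $j-\tfrac12$ if $P_j=0$, and then back to $j$. From key $j+1$ on it stays above $j$, and after key $r$ it does not move. So the FPA bias is $0$ on $A^P$ and $-\beta/2$ on the other keys.

2. *A fixed bias.* The keys and the final query occupy the same positions in every sequence. The tokens after key $j$ are always $r-j$ copies of each of $\mathtt U$, $\mathtt D$ and $\mathtt K$, and one $\mathtt ?$. So the positional bias and the path term of key $j$ add up to a number $b_j$ that is independent of $P$.

### A.2 Proof of Theorem 3.1

The logits are $\ell^P_j=\langle q^P,k_j\rangle+b_j+c^P$, with $k_j$ and $b_j$ independent of $P$. Every vector $\ell^P$ and every constant vector therefore lies in the linear space

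$$V=\Bigl\{\bigl(\langle q,k_j\rangle+\alpha b_j+c\bigr)_{j=1}^{r}\ :\ q\in\mathbb R^d,\ \alpha,c\in\mathbb R\Bigr\}\subseteq\mathbb R^r .$$

Since the head orders $\mathcal F_r$, subtracting a suitable constant from $\ell^P$ gives a vector of $V$ that is positive on $A^P$ and negative elsewhere. These vectors have all the sign patterns in $\{+,-\}^r$ that end in $+$, and their negatives have all the others.

For any non-zero $a\in\mathbb R^r$, some $v\in V$ thus has the sign of $a_j$ wherever $a_j\ne0$, so that $\langle a,v\rangle>0$. Hence $V^\perp=\{0\}$ and $r=\dim V\le d+2$. $\square$

*Remark.* Conversely, let affine functions take every sign pattern in $\{+,-\}^{r-1}$ on points $z_1,\dots,z_{r-1}\in\mathbb R^d$. Set $k_j=z_j$ and $b_j=0$ for $j<r$, and let $(q^P,c^P)$ be an affine function that is positive where $P_j=1$ and negative where $P_j=0$. Set $k_r=0$ and choose $b_r>-\min_P c^P$. This head orders $\mathcal F_r$. So the theorem implies the classical bound $r-1\le d+1$ for such points, and the vertices of a simplex show that $d=r-2$ is attained.

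### A.3 Proof of Theorem 3.2

Fix a pattern with $P_1=1$, omit the superscript $P$ and put $\mu=(1-\varepsilon)/|A|$. The bound on the tolerance gives $\mu\ge(1-\varepsilon)/r\ge2\varepsilon$. Every alive key has weight at least $\mu$, so

$$\mu\le w_1\le1-(|A|-1)\mu=\mu+\varepsilon<2\mu .$$

An alive key therefore has $w_j\ge\mu>w_1/2$, and a dead key has $w_j\le\varepsilon\le\mu/2\le w_1/2$. For $1<j<r$ this says that

$$P_j=1\iff\frac{w_j}{w_1}=e^{\langle q,\,k_j-k_1\rangle+b_j-b_1}>\frac12 .$$

The prefix up to key $j$, and with it $k_1$ and $k_j$, is determined by $P_1,\dots,P_{j-1}$. So $q$ determines $P_2,\dots,P_{r-1}$ one after another. The $2^{r-2}$ patterns with $P_1=1$ thus have distinct queries, and $2^{r-2}\le2^{dp}$. $\square$

### A.4 Proof of Proposition 3.3

By Appendix A.1, the alive keys have logit $0$ and the at most $r-1$ dead keys have logit $-\beta/2$. The remaining $2r$ positions have logits at most $-M$. The denominator of the softmax is therefore $|A^P|+R$ with

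$$0\le R\le(r-1)e^{-\beta/2}+2re^{-M}\le\varepsilon .$$

Since $|A^P|\ge1$, each alive key has weight at least $1/(|A^P|+\varepsilon)\ge(1-\varepsilon)/|A^P|$, which leaves at most $\varepsilon$ for all other positions. The walk stays in $\{0,\tfrac12,1,\dots,r\}$. $\square$

### A.5 Proof of Proposition 3.4

In the definition of $V$ in Appendix A.2, replace $\alpha b$ by an arbitrary vector in the span of the $b^P$. The new space has dimension at most $d+m+1$ and contains every $\ell^P$ and every constant vector. The rest of that proof uses nothing else about $V$, so $r\le d+m+1$.

For $d+m=r-1$, let $k_j$ be the $j$th unit vector for $j\le d$ and zero for $j>d$. Take $q^P=(P_j-1)_{j\le d}$ and $c^P=0$, and let $b^P_j$ be $P_j-1$ for $d<j<r$ and zero otherwise. These biases span a space of dimension $m$. Every alive key has logit $0$ and every dead key has logit $-1$, so the head orders $\mathcal F_r$. For $d=0$ this bias is that of FPA with $\beta=2$. $\square$
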